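# The Price of Confidence in Stochastic Online Optimization: Optimal Step Sizes for the Kalman Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** High probability bounds on the cumulative excess risk combine a complexity term $a=\frac d2\ln n$ and a confidence term $x=\ln\delta^{-1}$. We determine the best combination for well-specified generalized linear models. Around the optimum, the minimax quantile of the cumulative risk is asymptotically $(\sqrt a+\sqrt x)^2$. The quantile of the static Extended Kalman Filter is $(\sqrt{a+x}+\sqrt x)^2$, which is up to four times larger. A step size learned by a second, scalar filter closes the gap at a cost of $O(d^2)$ per iteration. On a convex body, convergence phase included, the achievable bounds $Aa+Bx+O(1)$ are, up to boundary cases, those with $1/A+1/B\le1$ and $B\ge B^*$. The threshold $B^*$ is given by a variational formula, which we evaluate exactly for linear regression and up to constants for logistic regression.

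## 1 Introduction

In sequential regression one predicts $y_t$ from $X_t\in\mathbb R^d$ with a parameter $\hat\theta_t$ fitted on past observations. For i.i.d. data with risk $L$ and optimum $\theta^*$, performance is measured by the cumulative excess risk $R_n=\sum_{t\le n}(L(\hat\theta_t)-L(\theta^*))$. When the loss is the negative log-likelihood of a regular, well-specified model, the best expected value of $R_n$ is equivalent to $\frac d2\ln n$, and Bayesian methods attain it (Rissanen, 1984; Clarke and Barron, 1990).

Guarantees on the whole trajectory typically state that, with probability at least $1-\delta$,
$$R_n\le A\,\frac d2\ln n+B\ln\delta^{-1}+C,\qquad n\ge1.\tag{1}$$
Bounds of this type were obtained for the Online Newton Step (ONS) of Hazan et al. (2007) by Mahdavi et al. (2015) and Mehta (2017). Related bounds hold for improper predictors (van der Hoeven et al., 2023) and in Hellinger distance (Foster et al., 2021). De Vilmarest and Wintenberger (2021) proved (1) for the static Extended Kalman Filter (EKF), with $C$ depending on a convergence time and with a temporary truncation in the logistic case. In their arXiv version, $(A,B)$ is at best $(120,460)$ for Gaussian linear regression and equals $(6,64)\,e^{D_X\|\theta^*\|}$ for logistic regression, where $D_X$ bounds $\|X_t\|$. They argue that the Bayesian origin of the filter selects the step size optimally. Lee et al. (2026) have since proved a Bernstein–von Mises theorem for the same recursion after a warm start.

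We ask whether the Kalman step size is optimal for the criterion (1) itself, and which pairs $(A,B)$ are possible at all. The Kalman step size turns out to be suboptimal at every confidence level $\delta=n^{-\beta}$, and the best $A$ and $B$ are conjugate exponents.

The closest results we know come from control theory. In linear models with deterministic disturbances, the worst-case ratio of prediction error energy to disturbance energy is $1$ for the least mean squares algorithm (Hassibi et al., 1996), and it can be about $4$ for recursive least squares (Hassibi and Kailath, 2001). These two numbers reappear below in the limit $\beta\to\infty$. Modified Kalman gains also arise from exponential criteria in linear Gaussian systems (Whittle, 1981). In statistics, Merhav (2011, 2017) studies exponential moments of code lengths and of the error of a single estimate. Mourtada (2025) finds, up to constant factors, the high probability risk of estimating a discrete distribution. We are not aware of an earlier determination of the trade-off between the two terms of (1).

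### 1.1 Contributions

The model and the algorithm are defined in Section 2. Section 3 treats the local phase. We give a lower bound for all algorithms, the exact asymptotic quantile of the EKF for every fixed step size $c\ge1$, and a self-tuned EKF that matches the best step size without knowing $n$ or $\delta$.

Section 4 includes the convergence phase. On any convex body we characterize the closure of the set of pairs for which (1) can hold with $C$ independent of $\delta$.

Sections 5 and 6 apply this characterization. For logistic regression on a ball, the best $B$ grows linearly with the radius, whereas bounds based on exp-concavity grow exponentially. Without a constraint, no consistent algorithm satisfies (1) for all $\delta$. For linear regression we obtain the best $B$ in closed form.

## 2 Definitions and assumptions

Let $\mu$ be the law of $X$, let $\mu_0$ be a measure on $\mathbb R$, and set $b(u)=\ln\int e^{uy}\mu_0(dy)$. With respect to $dz=\mu(dX)\mu_0(dy)$, the model gives $z=(X,y)$ the density
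$$p_\theta(z)=\exp\big(y\,\theta^\top X-b(\theta^\top X)\big).$$
The loss is $-\ln p_\theta(z)$. We write $\mathbb P_\theta$ for the law of an i.i.d. sequence with density $p_\theta$.

**Assumption 1.** The observations $z_t=(X_t,y_t)$ have law $\mathbb P_{\theta^*}$. Moreover $\|X\|\le D_X$, and $\mathbb E[XX^\top]$ has smallest eigenvalue $\Lambda_{\min}>0$.

**Assumption 2.** The function $b$ is finite on $\mathbb R$, and $0<b''\le\bar b$ for a constant $\bar b$.

This covers Gaussian linear regression, $b(u)=u^2/2$, and logistic regression, $b(u)=\ln(1+e^u)$. The excess risk of $\theta'$ under $\mathbb P_\theta$ is
$$r(\theta,\theta')=\mathrm{KL}(p_\theta\|p_{\theta'})=\mathbb E\big[b(\theta'^\top X)-b(\theta^\top X)-b'(\theta^\top X)(\theta'-\theta)^\top X\big].$$
An *algorithm* is a sequence $\hat\theta_t\in\mathbb R^d$ that is predictable for the filtration $(\mathcal F_t)$ of the observations. Independent randomization may be included in $\mathcal F_0$. We set
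$$R_n(\theta)=\sum_{t=1}^nr(\theta,\hat\theta_t),\qquad R_n=R_n(\theta^*),\qquad a_n=\frac d2\ln n,\qquad x=\ln\delta^{-1}.$$

> **Algorithm 1: Static EKF with a step size in $[c_-,c_+]\subset[1,\infty)$**
>
> 1. *Initialization:* $\hat\theta_1\in\mathbb R^d$, $P_1\succ0$, $u_1=0\in\mathbb R^d$, $k_1=1$, $c_1=c_-$.
> 2. *Iteration:* with $\alpha_t=b''(\hat\theta_t^\top X_t)$ and $\ell'_t=b'(\hat\theta_t^\top X_t)-y_t$,
>    - $P_{t+1}^{-1}=P_t^{-1}+\alpha_tX_tX_t^\top$,
>    - $u_{t+1}=u_t-(\ell_t'+\alpha_tu_t^\top X_t)P_{t+1}X_t$,
>    - $k_{t+1}=k_t+\alpha_t(u_t^\top X_t)^2$,
>    - $c_{t+1}$ is $c_t-2c_+\ell_t'\,u_t^\top X_t/k_{t+1}$ clipped to $[c_-,c_+]$,
>    - $\hat\theta_{t+1}=\hat\theta_t-c_t\ell'_tP_{t+1}X_t+(c_{t+1}-c_t)u_{t+1}$.

By the Sherman–Morrison formula an iteration costs $O(d^2)$. The estimate is never projected. When $c_-=c_+=c$, the update is $\hat\theta_{t+1}=\hat\theta_t-c\ell'_tP_{t+1}X_t$, and $c=1$ gives the static EKF.

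## 3 The step size around the optimum

We model the local phase by a *warm start*:
$$\hat\theta_1=\theta_0,\qquad P_1=h^{-1}I_d,\qquad\theta^*\in\Theta_h=\{\theta:\|\theta-\theta_0\|^2\le1/h\}.$$
A preliminary estimator with squared error $O((1+x)/N)$ on $N$ observations provides such a start for $N=O(h(1+x))$.

### 3.1 Main results

For $c\ge1$ define
$$q_*(a,x)=(\sqrt a+\sqrt x)^2,\qquad q_c(a,x)=\Big(\frac c{2c-1}\Big)^2\Big(\sqrt{x+(2c-1)a}+\sqrt x\Big)^2.$$
Thus $q_c(a,x)$ is the largest $R\ge0$ satisfying
$$2R-2\sqrt{Rx}\le R/c+ca.\tag{2}$$
Since $R/c+ca\ge2\sqrt{Ra}$, we have $q_c\ge q_*$. Equality holds for $c=1+\sqrt{x/a}$.

Assumptions 1 and 2 are in force in all statements.

**Theorem 1.** *Fix $\theta_0$, $1\le c_-\le c_+$ and $\varepsilon>0$. There is $C$ with the following property. For any $\delta\in(0,1)$, $h\ge C(1+x)$ and $\theta^*\in\Theta_h$, the warm-started Algorithm 1 satisfies, with probability at least $1-\delta$,*
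$$R_n\le(1+\varepsilon)\min_{c_-\le c\le c_+}q_c(a_n,x)+C,\qquad n\ge1.$$

For $c_-=1$, the minimum is at most $(1-\frac1{2c_+})^{-2}q_*(a,x)$ for all $a,x$. Indeed it equals $q_*$ when $1+\sqrt{x/a}\le c_+$. Otherwise $R=q_{c_+}\ge q_*\ge c_+^2a$, and (2) gives $(2-1/c_+)\sqrt R\le2\sqrt x+\sqrt a$. Hence a single algorithm with a large $c_+$ is uniformly close to $q_*$. The next theorem shows that $q_*$ cannot be improved, even when $n$, $\delta$ and $\mu$ are known.

**Theorem 2.** *Let $\beta>0$ and $0<\rho<q_*(d/2,\beta)$. Let $h=h_n\to\infty$ with $\ln h=o(\ln n)$. For all large $n$ and every algorithm, there is $\theta^*\in\Theta_h$ such that $\mathbb P_{\theta^*}(R_n>\rho\ln n)>n^{-\beta}$.*

Theorem 1 is also sharp for each fixed step size.

**Theorem 3.** *Let $c_-=c_+=c$, $\beta>0$ and $0<\rho<q_c(d/2,\beta)$. Algorithm 1 satisfies $\mathbb P_{\theta^*}(R_n>\rho\ln n)>n^{-\beta}$ for all large $n$ in each of the following cases:*

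1. *it is warm-started with $h/\ln n\to\infty$ and $\ln h=o(\ln n)$, and $\theta^*\in\Theta_h$ is arbitrary;*
2. *$\hat\theta_1$, $P_1$ and $\theta^*$ are fixed, and $\hat\theta_t\to\theta^*$ with positive probability.*

Take $\delta=n^{-\beta}$ and, for example, $h=\ln^2n$. The three theorems give the $(1-\delta)$-quantile of $R_n$, in the worst case over $\Theta_h$, up to a factor $1+o(1)$:

| Algorithm | Quantile |
|---|---|
| Static EKF | $(\sqrt{a_n+x}+\sqrt x)^2$ |
| EKF with step size $c$ | $q_c(a_n,x)$ |
| Self-tuned EKF, $c_-=1$, $c_+\ge1+\sqrt{2\beta/d}$ | $(\sqrt{a_n}+\sqrt x)^2$ |
| Minimax value | $(\sqrt{a_n}+\sqrt x)^2$ |

The ratio of the first line to the last exceeds $1$ for every $\beta>0$ and tends to $4$ as $\beta\to\infty$. The second case of Theorem 3 shows that the warm start is not responsible for this loss. In particular, under the convergence assumption of de Vilmarest and Wintenberger, the static EKF cannot satisfy (1) for all $\delta$ with $B<4$ and a fixed $C$. The expression of $q_c$ agrees with the large deviations of the energy of an Ornstein–Uhlenbeck process (Bryc and Dembo, 1997), although we use no diffusion approximation.

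The next two subsections state the intermediate results. All proofs are in Appendix A.

### 3.2 Comparison with Online Newton Step: learning the step size

Let $e_t=\hat\theta_t-\theta^*$ and $\omega_t=X_t^\top P_{t+1}X_t$. Let $\omega_t'=(u_t^\top X_t)^2/k_{t+1}$ if $c_-<c_+$, and $\omega'_t=0$ otherwise. With sums over $t\le n$, set
$$G_n=\sum\ell'_tX_t^\top e_t,\quad S_n=\frac12\sum\alpha_t(X_t^\top e_t)^2,\quad W_n=\frac12\sum\ell_t'^2\omega_t,\quad W'_n=\sum\ell_t'^2\omega'_t.$$
To each step size $c$ we attach a virtual iterate and a potential,
$$\theta_t^c=\hat\theta_t+(c-c_t)u_t,\qquad V_t^c=\tfrac12(\theta_t^c-\theta^*)^\top P_t^{-1}(\theta_t^c-\theta^*).$$
The initial value $V_1=V_1^c$ does not depend on $c$.

**Lemma 4.** *If $c_-=c_+=c$, then for any sequence of observations*
$$G_n+V^c_{n+1}/c=(S_n+V_1)/c+cW_n.\tag{3}$$
*In general, if $0<\varepsilon\le1$ and $\bar bD_X^2\lambda_{\max}(P_1)\le\varepsilon/4$, then for all $c\in[c_-,c_+]$*
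$$G_n+V^c_{n+1}/c\le(S_n+V_1)/c+(1+\varepsilon)cW_n+c_+(1+W'_n).\tag{4}$$

Identity (3) is the usual telescoping argument for the ONS. Running all step sizes on the gradients of one master iterate is the idea of MetaGrad (van Erven and Koolen, 2016). Here the virtual iterates share the matrix $P_t$ and lie on a line. A scalar filter therefore suffices to combine them, and its cost $W'_n$ does not affect the leading constants.

### 3.3 From the recursion to the quantiles

Up to small errors, martingale inequalities give $G_n\ge2R_n-2\sqrt{R_nx}$, $S_n\le R_n$ and $W_n\le a_n$. Inserting them in (4) yields (2).

The lower bounds use observations that partly confirm the current estimate, which slows down learning. The next lemma bounds the probability of such observations from below. It is a sequential form of the tilting argument in hypothesis testing (Blahut, 1974).

**Lemma 5.** *Fix $\rho>0$ and a sequence $\zeta_n\to0$, and let $\theta$ lie in a fixed compact set. Let $(\vartheta_t)$ be predictable, and let $T\le n$ be a stopping time such that*
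$$\max_{t\le T}\|\vartheta_t-\theta\|\le\zeta_n,\qquad\sum_{t\le T}r(\theta,\vartheta_t)\le\rho\ln n.$$
*For $s\in[0,1]$, let $\mathbb Q_s$ be the law under which $z_t$ has conditional density $p_{\theta+s(\vartheta_t-\theta)}$ for $t\le T$, and $p_\theta$ afterwards. Then, uniformly over these choices, over $s,s'\in[0,1]$ and over events $E$,*
$$\mathbb Q_s(E)\ge\tfrac12\ \Longrightarrow\ \mathbb Q_{s'}(E)\ge n^{-(s-s')^2\rho-o(1)}.$$

## 4 The whole trajectory

Let $K\subset\mathbb R^d$ be compact and convex, with non-empty interior. An algorithm *achieves* $(A,B)\in(0,\infty)^2$ on $K$ if there is $C$ such that (1) holds with probability at least $1-\delta$, for all $\theta^*\in K$ and all $\delta\in(0,1)$. The algorithm may depend on $K$ and $\mu$.

### 4.1 Main result

For a probability measure $\nu$ on $K$, define
$$I(\nu)=\min_{\theta'\in\mathbb R^d}\int r(\theta,\theta')\,\nu(d\theta),\qquad U(\nu)=-\ln\int\exp\Big(\int\ln p_\theta(z)\,\nu(d\theta)\Big)dz,$$
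and let $\hat\theta(\nu)$ be the minimizer in $I(\nu)$. If the minimum were taken over all densities, $I(\nu)$ would be the mutual information between $\theta$ and $z$. The quantity $U(\nu)=\min_g\int\mathrm{KL}(g\|p_\theta)\,\nu(d\theta)$ is their umlaut information (Girardi et al., 2025). Set
$$B^*=B^*(K)=\sup_{\nu\text{ not a Dirac mass}}\frac{I(\nu)}{U(\nu)}.$$
We show in Lemma 11 that $1\le B^*<\infty$.

**Theorem 6.** *If an algorithm achieves $(A,B)$ on $K$, then*
$$\frac1A+\frac1B\le1\qquad\text{and}\qquad B\ge B^*(K).$$
*Conversely, given finitely many pairs that satisfy both inequalities strictly, one algorithm achieves all of them.*

Among conjugate pairs, $Aa+Bx$ is smallest for $B=1+\sqrt{a/x}$, where it equals $q_*(a,x)$. Together with Theorem 2, this shows that the minimax $(1-n^{-\beta})$-quantile over all of $K$ is equivalent to $(\sqrt{d/2}+\sqrt\beta)^2\ln n$ whenever $(B^*-1)^2\beta\le d/2$. In that range the convergence phase costs nothing to first order.

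### 4.2 A risk-sensitive algorithm

Take a finite list of pairs $(A,B)$ and a parameter $\gamma>0$ smaller than every $1/A$. Partition $K$, up to a null set, into finitely many cells of positive volume and diameter at most $\gamma$. An index $j$ consists of a cell $K_j$ and a pair from the list, for which we write $\eta_j=1/A$ and $\lambda_j=1/B$.

> **Algorithm 2: Risk-sensitive weights on two scales**
>
> 1. *Initialization:* $w_0^j=1$ on $K_j$.
> 2. *Iteration:* for $t=0,1,\dots$
>    - $\Phi_t^j=\big(\int_{K_j}w_t^j(\theta)^{\eta_j}d\theta\big)^{1/\eta_j}$ and $\Phi_t=\big(\sum_j(\Phi^j_t)^\gamma\big)^{1/\gamma}$,
>    - $\pi_j=(\Phi_t^j/\Phi_t)^\gamma$, and $\nu_j$ is the probability on $K_j$ with density proportional to $(w_t^j)^{\eta_j}$,
>    - $\hat\theta_{t+1}=\hat\theta\big(\sum_j\pi_j\nu_j\big)$,
>    - $w^j_{t+1}(\theta)=w^j_t(\theta)\,p_\theta(z_{t+1})\,e^{\lambda_jr(\theta,\hat\theta_{t+1})}$.

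The weights are the information state of risk-sensitive filtering (Boel et al., 2002). They favour parameters that are likely and for which the past estimates were poor. Power means of likelihoods go back to Gallager (1965). We use two different powers: $\eta_j$ within a cell, which gives the local constant, and a small $\gamma$ across cells, which gives the global one.

**Lemma 7.** *Suppose the listed pairs satisfy the inequalities of Theorem 6 strictly and $\gamma$ is small enough. For $\theta^*\in K$, set $\bar\Phi_t=\Phi_t/\prod_{i\le t}p_{\theta^*}(z_i)$.*

1. *Under $\mathbb P_{\theta^*}$, $(\bar\Phi_t)$ is a supermartingale.*
2. *For $0<\lambda<s<1$ there is $\zeta>0$, independent of $\theta^*$ and $t$, such that on $\{\|\hat\theta_t-\theta^*\|\le\zeta\}$,*
$$\mathbb E_{\theta^*}\big[(\bar\Phi_t/\bar\Phi_{t-1})^s\mid\mathcal F_{t-1}\big]\le e^{-\lambda(1-s)r(\theta^*,\hat\theta_t)}.$$

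Following the two-phase scheme of de Vilmarest and Wintenberger, we use the first property up to a convergence time of order $\ln\delta^{-1}$, and the second afterwards. This time appears only in the analysis.

## 5 Logistic setting

**Proposition 8.** *In logistic regression on $K=\{\|\theta\|\le D\}$,*
$$\max_{\|\theta\|=D}\frac{\mathbb E|\theta^\top X|}{2\ln2}-1\le B^*(K)\le1.6\,(1+2DD_X).$$

For example, the pair $(2,\,2+4DD_X)$ is achievable. Neither leading constant needs to be exponential in $DD_X$, although the additive constant may be. In the unconstrained problem the situation is different.

**Proposition 9.** *In logistic regression, suppose that an algorithm satisfies $R_n(\theta)/n\to0$ in $\mathbb P_\theta$-probability for every $\theta\in\mathbb R^d$. Then there are no $\theta^*$ and constants $A,B,C$ such that (1) holds with $\mathbb P_{\theta^*}$-probability at least $1-\delta$ for all $\delta$.*

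Hence the convergence terms in the logistic bound of de Vilmarest and Wintenberger cannot be reduced to $O(\ln\delta^{-1})$, either by a finer analysis or by another consistent algorithm. Mourtada (2025) found a related obstruction for confidence-independent estimators of a discrete distribution.

## 6 Quadratic setting

**Proposition 10.** *In linear regression with standard Gaussian noise on $K=\{\|\theta\|\le D\}$,*
$$B^*(K)=\max_{\|\theta\|=D}\ \frac{\mathbb E[(\theta^\top X)^2/2]}{-\ln\mathbb E\big[e^{-(\theta^\top X)^2/2}\big]}\ \le\ 1+\frac{D^2D_X^2}2.$$

For the estimation of a mean ($d=1$, $X=1$) we get $B^*=1$, so every pair with $1/A+1/B<1$ is achievable. The Kalman filter is a ridge estimator and converges almost surely from any initialization. By Theorem 3 it requires $B\ge4$, whatever the design and the prior.

## 7 Conclusion

The Kalman step size is the right one when $\ln\delta^{-1}$ is negligible compared with $d\ln n$. At higher confidence it should be multiplied by $1+\sqrt{2\ln\delta^{-1}/(d\ln n)}$, and a scalar filter obtains the same performance without knowing $n$ or $\delta$. The convergence phase adds the single constraint $B\ge B^*$.

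Our results concern linear predictors in well-specified models of fixed dimension, and we did not track the additive constants. Algorithm 2 uses the law of $X$, and its cost is exponential in $d$. We do not know whether a recursion with cost $O(d^2)$ can approach $B^*$.

## Organization of the Appendix

Appendix A proves the local results, Appendix B the global ones, and Appendix C the three propositions. The letter $C$ denotes constants that may change at each occurrence and never depend on $n$, $\delta$ or $h$.

We use Ville's inequality: a non-negative supermartingale stays below $\delta^{-1}$ times its initial value with probability at least $1-\delta$.

We also use the following consequences of Assumptions 1 and 2. Under $\mathbb P_\theta$ and given $X$, the variable $y-b'(\theta^\top X)$ is centered, has variance $b''(\theta^\top X)$, and is sub-Gaussian with variance proxy $\bar b$. The function $b$ is smooth, and $J(\theta)=\mathbb E[b''(\theta^\top X)XX^\top]$ is positive definite. The map $r(\theta,\cdot)$ is convex with Hessian $J$, and $\nabla_\theta r(\theta,\theta')=J(\theta)(\theta-\theta')$. Taylor's formula gives, uniformly for $\theta$ and $\theta'=\theta+e$ in a compact set,
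$$\begin{gathered}C^{-1}\|e\|^2\le r(\theta,\theta')\le C\|e\|^2,\qquad r(\theta,\theta')=\tfrac12e^\top J(\theta)e+O(\|e\|^3),\\ \mathbb E_\theta\big[\ln^2(p_{\theta'}/p_\theta)\big]=2r(\theta,\theta')+O(\|e\|^3).\end{gathered}\tag{5}$$
We abbreviate $r_t=r(\theta^*,\hat\theta_t)$.

## A Proofs of Section 3

### A.1 Proof of Lemma 4

Let $\xi_t=(c-c_t)u_t^\top X_t$. The updates give $\theta^c_{t+1}=\theta^c_t-(c\ell'_t+\alpha_t\xi_t)P_{t+1}X_t$. Since $X_t^\top(\theta_t^c-\theta^*)=X_t^\top e_t+\xi_t$, expanding the square yields
$$V^c_{t+1}-V^c_t=\frac{\alpha_t}2(X_t^\top e_t)^2-c\ell'_tX_t^\top e_t-c\ell'_t\xi_t-\frac{\alpha_t}2\xi_t^2+\frac{\omega_t}2(c\ell'_t+\alpha_t\xi_t)^2.$$
If $c_-=c_+$, then $\xi_t=0$, and summation proves (3), hence (4).

Suppose $c_-<c_+$. We have $(1+1/\varepsilon)\alpha_t\omega_t\le1/2$, so the last term above is at most $\frac{1+\varepsilon}2c^2\ell_t'^2\omega_t+\frac14\alpha_t\xi_t^2$. Summing and dividing by $c\le c_+$,
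$$G_n+\frac{V^c_{n+1}}c\le\frac{S_n+V_1}c+(1+\varepsilon)cW_n-\sum_{t\le n}\Big(\ell'_t\xi_t+\frac{\alpha_t\xi_t^2}{4c_+}\Big).$$
Clipping does not increase the distance to $c$. The update of $c_t$ therefore gives
$$-\ell'_t\xi_t-\frac{\alpha_t\xi_t^2}{4c_+}\le\frac{k_t(c_t-c)^2-k_{t+1}(c_{t+1}-c)^2}{4c_+}+c_+\ell_t'^2\omega'_t.$$
The sum of the right-hand sides is at most $c_+(1+W'_n)$. ∎

### A.2 Proof of Theorem 1

We may assume that $1/\varepsilon$ is an even integer, at least $8$. Constants $C$ do not depend on $\varepsilon$, whereas constants $C_\varepsilon$ may. Set $x'=x+\ln(1/\varepsilon+3+2d^2)$. We choose $\zeta\in(0,1)$ small depending on $\varepsilon$, and then $h\ge C_\varepsilon x'$.

Let $T$ be the first time at which $\max_c\|\theta^c_t-\theta^*\|>\zeta$. Then $T>1$ and $\{t<T\}\in\mathcal F_{t-1}$. For $t<T$ we have $\|e_t\|\le\zeta$ and $\alpha_t\ge C^{-1}$. If $c_-<c_+$, we also have $\|u_t\|\le C\zeta$, because $u_t=(\theta_t^{c_+}-\theta_t^{c_-})/(c_+-c_-)$. If $c_-=c_+$, then $W'_n=0$ and the estimates on $k_n$ below are not needed.

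**Concentration.** We claim that, with probability at least $1-\delta$, the following hold for all $1\le n<T$:

- (a) $G_n\ge(2-s-\varepsilon)R_n-x'/s$ for every $s\in\{\varepsilon,2\varepsilon,\dots,1\}$;
- (b) $S_n\le(1+\varepsilon)R_n+\varepsilon x'$;
- (c) $W_n\le(1+\varepsilon)a_n+d+\varepsilon x'$ and $W'_n\le2\ln k_{n+1}+\varepsilon x'$;
- (d) $P_{n+1}^{-1}\succeq C^{-1}(h+n)I_d$.

Let $t<T$. Given $\mathcal F_{t-1}$, the variable $\ell'_tX_t^\top e_t$ has mean and second moment both equal to $2r_t+O(\|e_t\|^3)$. As $\ell'_t$ is sub-Gaussian, a third-order expansion gives, for $\zeta$ small,
$$\mathbb E\big[e^{-s\ell'_tX_t^\top e_t}\mid\mathcal F_{t-1}\big]\le e^{-s(2-s-\varepsilon)r_t}.$$
The variable $\alpha_t(X_t^\top e_t)^2/(2\varepsilon)$ lies in $[0,C\zeta^2/\varepsilon]$ and has conditional mean $(1+O(\zeta))r_t/\varepsilon$. The conditional mean of its exponential is therefore at most $e^{(1+\varepsilon)r_t/\varepsilon}$.

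Next, for $w\ge0$ and $\zeta$ small enough depending on $\varepsilon$,
$$\mathbb E\big[e^{w\ell_t'^2}\mid\mathcal F_{t-1},X_t\big]\le1+w(\alpha_t+C\zeta)+Cw^2\le e^{(1+\varepsilon)w\alpha_t}.$$
We apply this with $w=\omega_t/(2\varepsilon)\le C/(h\varepsilon)$ and with $w=\omega'_t/\varepsilon\le C\zeta^2/\varepsilon$. Both values are determined by $\mathcal F_{t-1}$ and $X_t$. Moreover
$$\alpha_t\omega_t=1-\det P_{t+1}/\det P_t.\tag{6}$$
Hence $\sum_{t\le n}\alpha_t\omega_t\le\ln\det(P_1P_{n+1}^{-1})\le d\ln(1+n)$, and similarly $\sum_{t\le n}\alpha_t\omega'_t\le\ln k_{n+1}$. Ville's inequality at level $e^{-x'}$, applied to these $1/\varepsilon+3$ stopped supermartingales, gives (a), (b) and (c).

Finally, apply Hoeffding's lemma and Ville's inequality to both signs of each entry of $\sum_{t\le n}(X_tX_t^\top-\mathbb E[XX^\top])$. Outside an event of probability $2d^2e^{-x'}$, all entries are bounded in absolute value by $\Lambda_{\min}n/(2d)+Cx'$ for all $n$. Then $\sum_{t\le n}X_tX_t^\top\succeq(\Lambda_{\min}n/2-Cx')I_d$, and (d) follows from $h\ge C_\varepsilon x'$.

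**The algorithm stays local.** We work on the event of the claim. By (a) with $s=1/2$ and (b), we have $G_n-S_n/c\ge R_n/4-3x'$. Also $V_1\le1/2$ and $k_{n+1}\le1+Cn$. Thus (4), (c) and (d) give, for $1\le n<T$ and all $c$,
$$R_n\le C(\ln n+x'),\qquad\|\theta^c_{n+1}-\theta^*\|^2\le C\,\frac{\ln n+x'}{h+n}.\tag{7}$$
The last quantity is at most $\zeta^2$ when $h\ge C_\varepsilon x'$. Hence $T=\infty$.

**The sharp bound.** By (7), $k_{n+1}\le1+C(\ln n+x')\ln n$, so that $W'_n\le C\varepsilon(a_n+x')+C_\varepsilon$. Suppose $R_n>x'$, and apply (a) with the smallest grid point $s\ge\sqrt{x'/R_n}$. This gives $G_n\ge2R_n-2\sqrt{R_nx'}-2\varepsilon R_n$. By (4), (b), (c) and (7), for all $c$,
$$2R_n-2\sqrt{R_nx'}\le R_n/c+c(a_n+\kappa),\qquad\text{where }\kappa=C\varepsilon(a_n+x)+C_\varepsilon.$$
Therefore $R_n\le q_c(a_n+\kappa,x')$, and this is also true when $R_n\le x'$. We may assume $x'\le x+\kappa$. The formula for $q_c$ then gives $\sqrt{R_n}\le\sqrt{q_c(a_n,x)}+C\sqrt\kappa$. Since $q_c(a_n,x)\ge a_n+x$, we get $R_n\le(1+C\sqrt\varepsilon)q_c(a_n,x)+C_\varepsilon$. It remains to rename $\varepsilon$. ∎

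### A.3 Proof of Lemma 5

Under $\mathbb Q_s$, the log-likelihood ratio $\ln(d\mathbb Q_s/d\mathbb Q_{s'})$ is a sum over $t\le T$. By (5), its terms have conditional means $(s-s')^2r(\theta,\vartheta_t)(1+O(\zeta_n))$ and conditional variances at most $Cr(\theta,\vartheta_t)$. By Chebyshev's inequality, with $\mathbb Q_s$-probability at least $3/4$, it is at most
$$H=(s-s')^2\rho(1+C\zeta_n)\ln n+C\sqrt{\rho\ln n}.$$
Hence $\mathbb Q_s(E)\ge1/2$ implies $\mathbb Q_{s'}(E)\ge e^{-H}/4$. ∎

### A.4 Proof of Theorem 2

Suppose that, for arbitrarily large $n$, some algorithm has $\mathbb P_\theta(R_n(\theta)>\rho\ln n)\le n^{-\beta}$ for all $\theta\in\Theta_h$.

Let $\vartheta_t$ be the projection of $\hat\theta_t$ on $\Theta_h$ for the norm defined by $J(\theta_0)$. For $\theta\in\Theta_h$, the segment $[\theta,\hat\theta_t]$ contains a point $\theta'$ at the same distance from $\theta$ as $\vartheta_t$ in this norm. By (5) and convexity, uniformly,
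$$r(\theta,\vartheta_t)=(1+o(1))\,r(\theta,\theta')\le(1+o(1))\,r(\theta,\hat\theta_t).$$
Fix $\rho<\rho'<q_*(d/2,\beta)$ and let $E_\theta=\{\sum_{t\le n}r(\theta,\vartheta_t)\le\rho'\ln n\}$. For large $n$ we have $\mathbb P_\theta(E_\theta^c)\le n^{-\beta}$.

By (5) and the triangle inequality, $E_\theta$ and $E_{\tilde\theta}$ are disjoint as soon as $\|\theta-\tilde\theta\|^2>C\ln n/n$. The ball $\Theta_h$ contains $n^{d/2-o(1)}$ points with this separation. Let $\hat{\mathbb P}$ be the law under which $z_t$ has conditional density $p_{\vartheta_t}$ for all $t$. It does not depend on $\theta$, so one of these points satisfies $\hat{\mathbb P}(E_\theta)\le n^{-d/2+o(1)}$.

For this $\theta$, let $T$ be the largest $t\in\{0,\dots,n\}$ with $\sum_{i\le t}r(\theta,\vartheta_i)\le\rho'\ln n$. It is a stopping time because $(\vartheta_t)$ is predictable, and $E_\theta=\{T=n\}$. In the notation of Lemma 5,
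$$\mathbb Q_0(E_\theta^c)\le n^{-\beta},\qquad\mathbb Q_1(E_\theta)=\hat{\mathbb P}(E_\theta)\le n^{-d/2+o(1)}.$$
Take $s=\sqrt\beta/(\sqrt\beta+\sqrt{d/2})$, so that $s^2\rho'<\beta$ and $(1-s)^2\rho'<d/2$. For large $n$, Lemma 5 forces both $\mathbb Q_s(E_\theta^c)<1/2$ and $\mathbb Q_s(E_\theta)<1/2$, which is impossible. ∎

### A.5 Proof of Theorem 3

Set $q=q_c(d/2,\beta)$ and $s=\sqrt{\beta/q}\in(0,1)$. Equality in (2) reads $2-2s-1/c=cd/(2q)$. We prove that
$$\mathbb P_{\theta^*}(R_n>\rho\ln n)\ge n^{-\beta\rho/q-o(1)}\tag{8}$$
along any sequence of problems in which $\theta^*$ is bounded, $e_1\to0$ and $C^{-1}hI_d\preceq P_1^{-1}\preceq ChI_d$, where $h/\ln n\to\infty$ and $\ln h=o(\ln n)$. This covers the first case.

Let $\zeta_n=(\|e_1\|^2+\ln n/h)^{1/4}$. Let $T$ be the largest $t\le n$ such that $R_t\le\rho\ln n$ and $\max_{i\le t}\|e_i\|\le\zeta_n$. We work under the law $\mathbb Q_s$ of Lemma 5, with $\theta=\theta^*$ and $\vartheta_t=\hat\theta_t$.

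For $t\le T$, the increments of $G$ and $S$ have conditional means $2(1-s)r_t(1+O(\zeta_n))$ and $r_t(1+O(\zeta_n))$. Their conditional variances are at most $Cr_t$. Given also $X_t$, the increment of $W$ has mean $\frac12\alpha_t\omega_t(1+O(\zeta_n))$ and variance at most $C\alpha_t\omega_t$. By (6),
$$\sum_{i\le t}\alpha_i\omega_i=(1+O(1/h))\ln\det(P_1P_{t+1}^{-1})=O(\ln n).$$
Doob's inequality and (3) then give, uniformly in $t\le T$,
$$\frac{cd}{2q}R_t+\frac{V^c_{t+1}-V_1}c=\frac c2\ln\det(P_1P_{t+1}^{-1})+o_{\mathbb Q_s}(\ln n).\tag{9}$$

The next two arguments hold outside an event of vanishing $\mathbb Q_s$-probability.

First, (9) at $t=T$ gives $\|e_{T+1}\|^2\le CV^c_{T+1}/h\le C\zeta_n^4<\zeta_n^2$. Hence $T<n$ implies $R_{T+1}>\rho\ln n$.

Second, suppose $T=n$. Since $R_n\le\rho\ln n$, there is $t\in[n/\ln n,n)$ with $t\,r_{t+1}=O(\ln n/\ln\ln n)$. For this $t$, we have $V^c_{t+1}\le C(h+t)r_{t+1}=o(\ln n)$. The $X_i$ remain i.i.d. with law $\mu$ under $\mathbb Q_s$, so the law of large numbers gives $P_{t+1}^{-1}\succeq C^{-1}(n/\ln n)I_d$. The log-determinant in (9) is therefore at least $(d-o(1))\ln n$. It follows that $R_t\ge(q-o(1))\ln n$, which contradicts $\rho<q$.

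Thus $\mathbb Q_s(R_n>\rho\ln n)\to1$, and Lemma 5 with $s'=0$ proves (8).

For the second case, take $h=\lceil\ln^2n\rceil$. Almost surely on $\{\hat\theta_t\to\theta^*\}$, we have $e_{h+1}\to0$ and $P_{h+1}^{-1}/h\to J(\theta^*)$. Conditionally on $\mathcal F_h$, apply (8) to the remaining $n-h$ steps, with $\rho$ replaced by a number in $(\rho,q)$. On that event, $n^\beta\,\mathbb P_{\theta^*}(R_n>\rho\ln n\mid\mathcal F_h)\to\infty$. Fatou's lemma concludes. ∎

## B Proofs of Section 4

### B.1 Properties of $I$ and $U$

For a probability measure $\nu$ on $K$, write
$$m=\int\theta\,d\nu,\qquad v=\int\|\theta-m\|^2d\nu,\qquad\Delta(X)=\int b(\theta^\top X)\,d\nu-b(m^\top X).$$
Then $\exp(\int\ln p_\theta\,d\nu)=p_me^{-\Delta}$. Hence $U(\nu)=-\ln\mathbb E[e^{-\Delta}]$, and $g_\nu=p_me^{U(\nu)-\Delta}$ is a probability density.

**Lemma 11.** *The following hold with constants independent of $\nu$.*

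1. *$U(\nu)\ge C^{-1}v$, $\ 0\le\int r(m,\theta)\,d\nu-U(\nu)\le Cv^2$, and $g_\nu\le(1+Cv)p_m$.*
2. *The minimizer $\hat\theta(\nu)$ exists and is unique, $\|\hat\theta(\nu)-m\|\le Cv$, and $I(\nu)\le Cv$.*
3. *$r(\theta,\theta')\le B^*r(\theta',\theta)$ for all $\theta,\theta'\in K$, and $1\le B^*<\infty$.*

**Proof.** We have $0\le\Delta\le Cv\le C$ and $\mathbb E\Delta=\int r(m,\theta)\,d\nu\ge C^{-1}v$. The first point follows from $\mathbb E[1-e^{-\Delta}]\le U(\nu)\le\mathbb E\Delta$.

By convexity and (5), $r(\theta,\theta')\ge C^{-1}\|\theta-\theta'\|$ when $\theta\in K$ and $\|\theta-\theta'\|\ge1$. The function $\theta'\mapsto\int r(\theta,\theta')\,d\nu$ is at most $Cv$ at $m$. It therefore attains its minimum in a ball that does not depend on $\nu$, and it is uniformly strongly convex on that ball. Its gradient at $m$ is $\mathbb E[(b'(m^\top X)-\int b'(\theta^\top X)\,d\nu)X]=O(v)$. This proves the second point, and $B^*<\infty$.

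For the third point, let $\nu$ give mass $s$ to $\theta$ and mass $1-s$ to $\theta'$. Then $I(\nu)\ge s\,r(\theta,\hat\theta(\nu))$, and Jensen's inequality under $p_{\theta'}$ gives $U(\nu)\le s\,r(\theta',\theta)$. As $s\to0$ we have $\hat\theta(\nu)\to\theta'$, which proves the inequality. Exchanging $\theta$ and $\theta'$ shows that $B^*\ge1$. ∎

### B.2 Proof of Lemma 7

Choose $\sigma>0$ such that $\lambda_jB^*\le1-\sigma$ and $\lambda_j+\eta_j\le1-\sigma$ for all $j$. In this proof the constants do not depend on $\gamma$. The letter $Y$ stands for $C(1+|y|)$, with a constant that may change at each occurrence. Note that $\mathbb E_\theta[e^Y]$ is bounded on compact sets.

Fix an iteration. Let $\nu=\sum_j\pi_j\nu_j$ and $\hat\theta=\hat\theta(\nu)$. Let $v_j=\int\|\theta-m\|^2d\nu_j$, so that $\sum_j\pi_jv_j=v$. As a function of the next observation $z$, the ratio $\Phi_{t+1}/\Phi_t$ is
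$$\phi=\Big(\sum_j\pi_je^{\gamma F_j}\Big)^{1/\gamma},\qquad F_j=\frac1{\eta_j}\ln\int e^{\eta_jf_j}d\nu_j,\qquad f_j(\theta)=\ln p_\theta(z)+\lambda_jr(\theta,\hat\theta).$$
For the first assertion it suffices to prove
$$\int\phi\,dz\le1-C^{-1}v.\tag{10}$$

**Expansion of $\phi$.** If a random variable satisfies $|Z-\mathbb EZ|\le H$, then for $\eta>0$
$$0\le\frac1\eta\ln\mathbb E[e^{\eta Z}]-\mathbb EZ\le\min\Big(H,\ \frac\eta2e^{\eta H}\operatorname{Var}Z\Big).\tag{11}$$
Each $f_j$ is $Y$-Lipschitz on $K$ and bounded by $Y$. On $K_j$ its oscillation is at most $\gamma Y$, and $\operatorname{Var}_{\nu_j}f_j\le\min(\gamma^2,v_j)e^Y$. Applying (11) within a cell gives
$$0\le F_j-\int f_j\,d\nu_j\le\frac{\eta_j}2\operatorname{Var}_{\nu_j}f_j+\gamma v_je^Y.$$
By Lemma 11, $|f_j(\theta)-\ln p_m|\le Y(\|\theta-m\|+v)$. Thus $(F_j-\ln p_m)^2\le(v_j+v^2)e^Y$, and $\operatorname{Var}_\pi F\le ve^Y$. Define
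$$\Gamma=\sum_j\pi_j\lambda_j\int r(\theta,\hat\theta)\,d\nu_j,\qquad\chi_0=\sum_j\pi_j\frac{\eta_j}2\operatorname{Var}_{\nu_j}f_j\le\min(\gamma^2,v)\,e^Y.$$
Applying (11) across cells, we obtain
$$\phi=p_me^{\Gamma-\Delta+\chi}=e^{\Gamma-U(\nu)}g_\nu e^\chi,\qquad0\le\chi\le\min\big(Y,\ \chi_0+\gamma ve^Y\big).\tag{12}$$
Hence $e^\chi\le1+\chi+\chi^2e^\chi\le1+\chi_0+\gamma ve^Y$. Since $g_\nu\le(1+Cv)p_m$,
$$\ln\int\phi\,dz\le\Gamma+\mathbb E_m[\chi_0]-U(\nu)+C\gamma v.\tag{13}$$

**The case $v\ge\gamma$.** Here $\mathbb E_m[\chi_0]\le C\gamma^2\le C\gamma v$. By the definition of $B^*$, $\Gamma\le(\max_j\lambda_j)I(\nu)\le(1-\sigma)U(\nu)$. The right-hand side of (13) is therefore at most $-\sigma U(\nu)+C\gamma v$. For small $\gamma$ this gives (10).

**The case $v<\gamma$.** By Lemma 11, replacing $\hat\theta$ with $m$ in $\Gamma$ changes it by $O(v^{3/2})$, and $U(\nu)=\int r(m,\theta)\,d\nu+O(v^2)$. So (10) holds for small $\gamma$ provided that, for each $j$,
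$$\lambda_j\int r(\theta,m)\,d\nu_j+\frac{\eta_j}2\mathbb E_m\big[\operatorname{Var}_{\nu_j}f_j\big]\le(1-\sigma+C\sqrt\gamma)\int r(m,\theta)\,d\nu_j.\tag{14}$$
If $K_j$ is at distance at least $\sqrt\gamma$ from $m$, the variance term is at most $C\gamma^2\le C\gamma v_j$. Then (14) follows from the third point of Lemma 11.

Otherwise $\|\theta-m\|\le2\sqrt\gamma$ on $K_j$. On this cell,
$$f_j(\theta)-f_j(m)=\ln(p_\theta/p_m)+O(\sqrt\gamma\,\|\theta-m\|).$$
By (5), both $r(\theta,m)$ and $\frac12\mathbb E_m[(f_j(\theta)-f_j(m))^2]$ equal $(1+O(\sqrt\gamma))\,r(m,\theta)$. Since $\operatorname{Var}_{\nu_j}f_j\le\int(f_j(\theta)-f_j(m))^2d\nu_j$, inequality (14) follows from $\lambda_j+\eta_j\le1-\sigma$.

**Second assertion.** By (12) and Lemma 11, $|\ln(\phi/p_{\hat\theta})|\le\min(Y,ve^Y)$. Thus $\phi=p_{\hat\theta}(1+\psi)$ with $|\psi|\le ve^Y$. Suppose $\|\hat\theta-\theta^*\|\le\zeta$, and let $g=p_{\theta^*}^{1-s}p_{\hat\theta}^s$. Then $|g-p_{\hat\theta}|\le\zeta e^Yp_{\hat\theta}$. The inequality $(1+\psi)^s\le1+s\psi$ and (10) give, for small $\zeta$,
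$$\int p_{\theta^*}^{1-s}\phi^s\,dz\le\int g\,dz+s\Big(\int\phi\,dz-1\Big)+Cs\zeta v\le\int g\,dz.$$
By (5), $\int g\,dz=1-(s(1-s)+O(\zeta))\,r(\theta^*,\hat\theta)$. As $s>\lambda$, this is at most $e^{-\lambda(1-s)r(\theta^*,\hat\theta)}$ for small $\zeta$. ∎

### B.3 Proof of Theorem 6

**Necessity.** Apply Theorem 2 around an interior point of $K$. It gives $Ad/2+B\beta\ge(\sqrt{d/2}+\sqrt\beta)^2$ for all $\beta>0$. The choice $\beta=(A/B)^2d/2$ yields $1/A+1/B\le1$.

Let $0<\lambda<1/B$. Integrating the tail bound (1) gives $\ln\mathbb E_\theta[e^{\lambda R_n(\theta)}]=O(\ln n)$, uniformly on $K$. For any positive density $g$, Jensen's inequality gives
$$\ln\mathbb E_\theta\big[e^{\lambda R_n(\theta)}\big]\ge\lambda\,\mathbb E_{g^{\otimes n}}[R_n(\theta)]-n\,\mathrm{KL}(g\|p_\theta).\tag{15}$$
Take $g=g_\nu$ and integrate with respect to $\nu$. We have $\int R_n(\theta)\,d\nu\ge nI(\nu)$ for all observations, and $\int\mathrm{KL}(g_\nu\|p_\theta)\,d\nu=U(\nu)$. Hence $n(\lambda I(\nu)-U(\nu))\le O(\ln n)$, so $\lambda I(\nu)\le U(\nu)$. Therefore $B\ge B^*$.

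**Sufficiency.** The strict inequalities define an open set, so we may run Algorithm 2 on slightly smaller pairs. It is thus enough to show that it achieves $(1+\varepsilon)(A,B)$ for every listed pair and every $\varepsilon>0$. Fix such a pair, and set $\eta=1/A$ and $\lambda=1/B$. Assume $x\ge1$. Constants may now depend on $\gamma$, but not on $\theta^*\in K$. By Lemma 11 the estimates stay in a compact set, so (5) applies. We discard four events, each of probability at most $\delta$.

*A first bound.* By Lemma 7, outside a first event, $\ln\bar\Phi_n\le x+C$ for all $n$. By sub-Gaussianity and a union bound, outside a second event,
$$\Big\|\sum_{t\le n}\big(y_t-b'(\theta^{*\top}X_t)\big)X_t\Big\|\le C\sqrt{n(x+\ln n)},\qquad n\ge1.$$
The set $\theta^*+n^{-1/2}(K-\theta^*)$ is contained in $K$ and has volume $n^{-d/2}\mathrm{vol}(K)$. For $\theta$ in this set, Taylor's formula and $\sum_{t\le n}\|e_t\|\le C\sqrt{nR_n}$ give
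$$\sum_{t\le n}\ln\frac{p_\theta}{p_{\theta^*}}(z_t)\ge-C\sqrt{x+\ln n},\qquad R_n(\theta)\ge R_n-C\sqrt{R_n}-C.$$
Since $\gamma\le\eta$, we have $\Phi_n^\eta\ge\int_K\big(e^{\lambda R_n(\theta)}\prod_{t\le n}p_\theta(z_t)\big)^\eta d\theta$. Therefore
$$\ln\bar\Phi_n\ge\lambda R_n-a_n/\eta-C\sqrt{R_n+x+\ln n}.$$
Comparing with $\ln\bar\Phi_n\le x+C$, we obtain for all $n$
$$R_n\le C(x+\ln n),\qquad\ln\bar\Phi_n-\lambda R_n\ge-a_n/\eta-C\sqrt{x+\ln n}.\tag{16}$$

*The convergence time.* Fix $s\in(\lambda,1)$ and the corresponding $\zeta$ from Lemma 7. Let $\kappa>0$. The function $\theta\mapsto\ln p_\theta(z)$ is $C(1+|y|)$-Lipschitz on $K$. We apply Chernoff's bound to the average of these Lipschitz constants, and at each point of a finite net of $K$. This shows that
$$\sup_{\theta\in K}\Big|\frac1t\sum_{i\le t}\ln\frac{p_\theta}{p_{\theta^*}}(z_i)+r(\theta^*,\theta)\Big|\le\kappa$$
with probability at least $1-C_\kappa e^{-t/C_\kappa}$. Outside a third event, it thus holds for all $t\ge C_\kappa x$. After enlarging $C_\kappa$, (16) gives for these $t$
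$$\ln\bar\Phi_t\ge-\kappa t,\qquad\sup_{\theta\in K}|R_t(\theta)-t\,r(\theta,\theta^*)|\le C\sqrt{tR_t}\le\kappa t.$$
By the third point of Lemma 11 and $\lambda_jB^*\le1-\sigma$, it follows that
$$\frac1t\ln\frac{w_t^j(\theta)}{\prod_{i\le t}p_{\theta^*}(z_i)}\le-\sigma\,r(\theta^*,\theta)+2\kappa.$$
Let $F=\{\theta\in K:\sigma\,r(\theta^*,\theta)>4\kappa\}$. Since $\gamma\le\eta_j$, the weights at time $t$ satisfy
$$\pi_j\nu_j(F)\le\pi_j\nu_j(F)^{\gamma/\eta_j}=\Phi_t^{-\gamma}\Big(\int_{F\cap K_j}(w_t^j)^{\eta_j}d\theta\Big)^{\gamma/\eta_j}\le Ce^{-\gamma\kappa t}.$$
Enlarging $C_\kappa$ again, we get $\int\|\theta-\theta^*\|^2d\nu\le C\kappa$. By Lemma 11, $\|e_{t+1}\|\le C\sqrt\kappa$. For $\kappa$ small enough, we conclude that $\|e_t\|\le\zeta$ for all $t>\tau=\lceil C_\kappa x\rceil$.

*Joining the two phases.* Let $Z_0=\Phi_0$ and
$$\frac{Z_t}{Z_{t-1}}=\begin{cases}(\bar\Phi_t/\bar\Phi_{t-1})^s\,e^{\lambda(1-s)r_t}&\text{if }t>\tau\text{ and }\|e_t\|\le\zeta,\\ \bar\Phi_t/\bar\Phi_{t-1}&\text{otherwise.}\end{cases}$$
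By Lemma 7, $(Z_t)$ is a supermartingale. Outside a fourth event, $\ln Z_n\le x+C$ for all $n$. Outside all four events we have, for $n\ge\tau$,
$$\ln Z_n=\lambda R_n+s(\ln\bar\Phi_n-\lambda R_n)+(1-s)(\ln\bar\Phi_\tau-\lambda R_\tau).$$
By (16) and $a_\tau\le C_s\sqrt x$, this yields
$$R_n\le\frac s\lambda Aa_n+Bx+C_s\sqrt{x+\ln n}.$$
For $n<\tau$, the same bound follows from (16) and $\ln\bar\Phi_n\le x+C$. It remains to take $s$ close to $\lambda$, to bound the last term by a small multiple of $a_n+x$ plus a constant, and to replace $\delta$ with $\delta/4$. ∎

## C Proofs of Sections 5 and 6

**Proof of Proposition 8.** We have $r(\theta,0)\le\ln2$ and
$$r(0,\theta)=\mathbb E\ln\cosh(\theta^\top X/2)\ge\tfrac12\mathbb E|\theta^\top X|-\ln2.$$
The lower bound follows from the third point of Lemma 11.

Let $\mathrm{kl}(u,u')$ be the divergence between the Bernoulli laws with logits $u$ and $u'=u+w$. Then
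$$\mathrm{kl}(u,u')=w^2\int_0^1(1-s)\,b''(u+sw)\,ds,\qquad\mathrm{kl}(u',u)=w^2\int_0^1s\,b''(u+sw)\,ds.$$
Since $|b'''|\le b''$, the function $s\mapsto e^{|w|s}b''(u+sw)$ is non-decreasing. The mean of $s$ under the density proportional to $b''(u+sw)$ on $[0,1]$ is therefore at least its mean under the density proportional to $e^{-|w|s}$. The latter equals $\frac1{|w|}-\frac1{e^{|w|}-1}\ge\frac1{2+|w|}$. Hence $\mathrm{kl}(u,u')\le(1+|w|)\,\mathrm{kl}(u',u)$.

Also $\mathrm{kl}(u,u')\le1+|u'|$, and $\int\mathrm{kl}(m^\top X,\theta^\top X)\,d\nu=\Delta$. Together these give
$$\int\mathrm{kl}(\theta^\top X,m^\top X)\,d\nu\le(1+2DD_X)\min(\Delta,1)\le(1+2DD_X)\,\frac{1-e^{-\Delta}}{1-e^{-1}}.$$
The expectation of the left-hand side is at least $I(\nu)$, and $\mathbb E[1-e^{-\Delta}]\le U(\nu)$. Finally $(1-e^{-1})^{-1}<1.6$. ∎

**Proof of Proposition 9.** Suppose (1) holds at $\theta^*$ for all $\delta$, and fix $\lambda>0$ with $\lambda B<1$. Let $\theta\in\mathbb R^d$ and $\bar\theta_n=\frac1n\sum_{t\le n}\hat\theta_t$. By convexity $r(\theta,\bar\theta_n)\le R_n(\theta)/n$, so $\bar\theta_n\to\theta$ in $\mathbb P_\theta$-probability. Since $R_n(\theta^*)/n\ge r(\theta^*,\bar\theta_n)$, Fatou's lemma gives $\liminf_n\mathbb E_\theta[R_n(\theta^*)]/n\ge r(\theta^*,\theta)$.

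Apply (15) at $\theta^*$ with $g=p_\theta$. Its left-hand side is $O(\ln n)$, so
$$\lambda\,r(\theta^*,\theta)\le r(\theta,\theta^*)\le1+D_X\|\theta^*\|.$$
This fails for large $\|\theta\|$, because $r(\theta^*,\cdot)$ tends to infinity. ∎

**Proof of Proposition 10.** Let $\Sigma$ be the covariance matrix of $\nu$. Then $\Delta=X^\top\Sigma X/2$ and $I(\nu)=\mathbb E\Delta$. As functions of $\Sigma$, $I$ is linear and $U=-\ln\mathbb E[e^{-\Delta}]$ is concave, and both vanish at $0$.

Since $\operatorname{Tr}\Sigma\le D^2$, the matrix $\Sigma$ is a convex combination of $0$ and of matrices $\theta\theta^\top$ with $\|\theta\|=D$. The ratio $I/U$ is therefore at most its maximum over these rank-one matrices. Each of them is the covariance of the uniform law on $\{\theta,-\theta\}$, which proves the formula.

The upper bound follows from $U(\nu)\ge\mathbb E[1-e^{-\Delta}]\ge\mathbb E[\Delta/(1+\Delta)]$ and $\Delta\le D^2D_X^2/2$. ∎
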